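\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newcommand{\Pn}{\mathcal{P}_n}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Deterministic jumps for the Burnside process on partitions:\\ Lower bounds and a jump that mixes in a bounded number of steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diaconis and Howes speed up the lumped Burnside process on partitions of $n$ by transposing before every step, and their simulations suggest logarithmic mixing. This paper determines, up to a constant factor, how fast the process can be made by any deterministic bijection. For all large $n$ we construct an explicit bijection for which a bounded number of steps brings every transition probability within a factor $1\pm e^{-\sqrt n}$ of uniform. After a polynomial time precomputation, the bijection is evaluated in time $\sqrt n(\log n)^{O(1)}$. Our bound on the number of steps is a very large constant, and we show that no bijection mixes in two steps from every start. Transposition is asymptotically slower. Started at $1^n$, it needs at least $(1/8-o(1))\log n$ steps in total variation and at least order $\sqrt n/\log n$ steps in chi-square distance. Bijections induced by bijections of $S_n$ need at least order $n$ steps from the worst start. For contingency tables of fixed dimensions, every bijection needs a number of steps at least logarithmic in the number of tables.
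\end{abstract}

\noindent\textbf{Keywords:} Markov chain Monte Carlo, Burnside process, partitions, deterministic jumps

\section{Introduction}\label{sec:intro}

A slow Markov chain can sometimes be made fast without using any more randomness. Let $P$ be a symmetric transition matrix on a finite set $\X$. A \emph{jump} is a bijection $\Phi:\X\to\X$, which we identify with its permutation matrix. The chain with transition matrix
\[
Q_\Phi=\Phi P
\]
applies $\Phi$ and then takes a step of $P$. The uniform distribution is stationary for every choice of $\Phi$, but the rate of convergence can depend greatly on that choice.

\citet{DH} found a striking instance. Their state space is the set $\Pn$ of partitions of $n$, and $P$ is the lumped Burnside process. One step takes average time $O(\sqrt n(\log n)^2)$, but order $n$ steps can be necessary. Taking $\Phi$ to be transposition of the Young diagram gives their \emph{reflected Burnside process}, which in simulations settles down after about $\log n$ steps. They point out that transposition has no counterpart on permutations, and propose the availability of such jumps as one of the advantages of lumping. This raises three questions.
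\begin{itemize}
\item Was lumping necessary for the speed-up?
\item How many steps does the reflected process require?
\item How well does the best jump do?
\end{itemize}

Section~\ref{sec:background} describes the process and reviews earlier work. Section~\ref{sec:lower} gives lower bounds addressing the first two questions. Every jump that comes from a bijection of $S_n$ leaves the worst case mixing time at least linear in $n$. The reflected process, started at $1^n$, needs at least $(1/8-o(1))\log n$ steps in total variation and at least order $\sqrt n/\log n$ steps in chi-square distance. We also show that for the other example of \citet{DH}, contingency tables, no jump can beat the logarithm of the number of tables when the dimensions are fixed.

Our main result, in Section~\ref{sec:jump}, answers the third question up to a constant factor. There is an explicit jump on $\Pn$ that mixes in a \emph{bounded} number of steps, from every start and in the strong sense of relative pointwise error. After a polynomial time precomputation, it can be evaluated in time $\sqrt n(\log n)^{O(1)}$. The construction rests on a structural fact about the Burnside process: a typical partition contains order $\sqrt n$ binary digits, nearly all of which are replaced by fair coin tosses in a single step. The same fact shows that no jump mixes in two steps.

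The jump is meant to locate the limit of the method, and it is not a practical sampler. The final section discusses this and some open problems. The longer proofs are in the appendix.

\section{Background on the Burnside process and deterministic jumps}\label{sec:background}

\subsection{The lumped process for partitions}

The Burnside process of \citet{Jerrum} samples the orbits of a group action. For $S_n$ acting on itself by conjugation, the orbits are indexed by $\Pn$. As in \citet{DH}, one step moves from a permutation to a uniformly chosen element of its centralizer, and $P$ is the induced chain on cycle types. Thus $n!\,P(a,b)$ counts the commuting pairs of permutations with cycle types $a$ and $b$, and $P$ is symmetric.

We write a partition as $a=(a_l)_{l=1}^n$, where $a_l$ counts the parts of size $l$. Its transpose is $a^\top$. Algorithm~2 of \citet{DH} samples $b$ from $P(a,\cdot)$ as follows, all choices being independent.
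\begin{enumerate}
\item For each $l$, break $a_l$ into the cycle lengths of a uniform element of $S_{a_l}$. We call a cycle of length $j$ a \emph{piece} with \emph{source} $l$, \emph{length} $j$ and \emph{weight} $jl$.
\item For each piece, choose $U$ uniformly from $\{1,\dots,l\}$ and put $d=\gcd(U,l)$. The piece gives $b$ exactly $d$ parts of size $l'=jl/d$. We call $l'$ the \emph{target} of the piece.
\end{enumerate}
The weights of the pieces add up to $n$. We need two standard facts about a uniform element of $S_k$. For $j\le k$ its expected number of $j$-cycles is $1/j$, and its total number of cycles $N$ satisfies $\E 2^N=k+1$.

Let $\mu$ be the uniform distribution on $\Pn$. The total variation and chi-square distances after $t$ steps from $a$ are
\[
d_\Phi(a,t)=\|Q_\Phi^t(a,\cdot)-\mu\|_{\TV},\qquad
\chi^2_\Phi(a,t)=|\Pn|\sum_b Q_\Phi^t(a,b)^2-1.
\]
Inner products, norms and operator norms are those of real $L^2(\mu)$ unless we say otherwise. The matrix $E$ has every entry equal to $1/|\Pn|$. We also use the classical estimates $\log|\Pn|\sim\pi\sqrt{2n/3}$ and $|\Pn|\le e^{3\sqrt n}$.

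\subsection{Rates of convergence with and without jumps}

\citet{DH} observed that for prime $n$ the chain $P$ leaves the partition with one part with probability only $1/n$. \citet{Feng} considers partitions containing a large prime part and conjectures that order $n$ steps always suffice. Sharp rates are known for some other Burnside processes \citep{Howes,DLR}. In particular, \citet{DLR} exhibit a large gap between total variation and chi-square mixing for the process on binary strings. We know of no published lower bound for the reflected process.

The study of jumps goes back to \citet{CDG}. \citet{CD} show that for most jumps order $\log|\X|$ steps suffice, provided the positive entries of $P$ are bounded below and some mild conditions hold. They remark on the difficulty of finding explicit examples. \citet{He} and \citet{HPX} give explicit jumps on finite fields. \citet{BHP} prove that, under suitable hypotheses, a random jump gives cutoff at time $\log|\X|$ divided by the average entropy of a row of $P$. Their hypotheses force this time to grow faster than $\log\log|\X|$.

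For partitions, $\log|\X|$ has order $\sqrt n$ and $\log\log|\X|$ has order $\log n$. So these general theorems do not reach even the logarithmic time seen in simulations. Moreover, a random bijection of $\Pn$ takes $e^{\Theta(\sqrt n)}$ bits to write down.

\section{Lower bounds}\label{sec:lower}

This section gives three obstructions to rapid mixing. Section~\ref{sec:lift} treats the jumps that are available without lumping, Section~\ref{sec:reflected} treats transposition, and Section~\ref{sec:tables} treats contingency tables.

\subsection{Jumps that lift to permutations}\label{sec:lift}

Say that a jump $\Phi$ on $\Pn$ \emph{lifts} if there is a bijection of $S_n$ that, for every $a$, sends the permutations of cycle type $a$ to permutations of cycle type $\Phi(a)$. The obstruction caused by a large prime part survives every such jump.

\begin{proposition}\label{prop:lift}
For each $n$, let $\Phi$ be a jump on $\Pn$ that lifts. Then for every $x>0$,
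\[
\liminf_{n\to\infty}\ \max_a d_\Phi(a,\lfloor xn\rfloor)\ge e^{-x}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:lift}. In this sense lumping is necessary for any sublinear worst case mixing time.

\subsection{The reflected Burnside process}\label{sec:reflected}

Let $\Pi(a)=a^\top$, and let $\Delta(a)$ be the number of distinct part sizes of $a$. Transposition preserves $\Delta$, and a Burnside step multiplies it by at most $1+\log n$ on average. This leads to a lower bound of order $\log n/\log\log n$. To reach $\log n$ we need a statistic that grows by only a constant factor.

\begin{definition}
Let $\psi(l)=\E\sqrt{\gcd(U,l)}$, where $U$ is uniform on $\{1,\dots,l\}$. For $a\in\Pn$ put
\[
W(a)=\sum_l a_l\sqrt l,\qquad F(a)=\sum_l\psi(l)\sqrt{la_l}.
\]
In words, $W$ adds up the square roots of the parts. The statistic $F$ first merges equal parts, and gives extra weight to sizes that are likely to be split.
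\end{definition}

The function $\psi$ is unbounded, but its mean square is bounded. This is enough for the following lemma, which is proved in Appendix~\ref{app:growth}.

\begin{lemma}\label{lem:growth}
Let $a\in\Pn$ and draw $b$ from $P(a,\cdot)$. Then
\[
\E W(b)\le 2F(a),\qquad F(b^\top)\le\sqrt{13}\,W(b),\qquad \E F(b)\le\sqrt{26}\,F(a).
\]
\end{lemma}

The partition with one part has $W=n^{1/2}$, while a typical partition has $W\ge n^{3/4-o(1)}$. By the lemma, it takes logarithmically many steps to cover this gap.

\begin{theorem}\label{thm:reflected}
The reflected Burnside process satisfies the following as $n\to\infty$.
\begin{enumerate}
\item Fix $0\le\alpha<1/2$ and $0<\beta<(1-2\alpha)/8$. Then $d_\Pi(a,t)\to1$ uniformly over $t\le\beta\log n$ and over all $a$ with $\Delta(a)\le n^\alpha$.
\item If $\beta<(1-2\alpha)/11$, the same conclusion holds for any process that decides before each Burnside step, using the whole past, whether or not to transpose.
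\item If $0<\beta<\pi/\sqrt6$ and $t\le\beta\sqrt n/\log n$, then $\chi^2_\Pi(1^n,t)\to\infty$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:reflected}. The case $\alpha=0$ includes the start $1^n$ used in the simulations of \citet{DH}, so the logarithmic order they suggest cannot be improved. The third part shows that it cannot be established by bounding the chi-square distance from that start.

\subsection{Contingency tables}\label{sec:tables}

Let $\T$ be the set of $I\times J$ tables of non-negative integers with given row and column sums. The lumped Burnside process on $\T$ is Algorithm~1 of \citet{DH}. It independently breaks each entry $T_{ij}$ into the cycle lengths of a uniform permutation, and records the number of $l$-cycles from each cell in a table $A^{(l)}$. It then replaces each $A^{(l)}$ by a Fisher--Yates table $X^{(l)}$ with the same margins, and returns $\sum_l lX^{(l)}$.

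\begin{proposition}\label{prop:tables}
There is a constant $C=C(I,J)$ such that for all margins, all jumps $\Phi$ on $\T$, all starting tables and all $t$, the total variation distance to uniform after $t$ steps of $Q_\Phi$ is at least $3/4-e^{Ct}/|\T|$.
\end{proposition}

Appendix~\ref{app:tables} proves this by the usual count of likely trajectories. The point is that a step for tables of fixed dimensions has bounded entropy, however large the entries are. Partitions behave very differently, as we now show.

\section{A jump that mixes in a bounded number of steps}\label{sec:jump}

This section proves our main result.

\begin{theorem}\label{thm:main}
There are absolute constants $c>0$ and $n_0$ such that for every $n\ge n_0$ the jump $\Phi$ of Algorithm~\ref{alg:jump} has the following properties.
\begin{enumerate}
\item $\|Q_\Phi^2-E\|\le e^{-c\sqrt n}$.
\item For all $a,b\in\Pn$ and all $t\ge t_0:=2\lceil4/c\rceil$,
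\[
\bigl|\,|\Pn|\,Q_\Phi^t(a,b)-1\bigr|\le e^{-\sqrt n}.
\]
\item After a deterministic precomputation taking time polynomial in $n$, any value $\Phi(a)$ can be computed in time $\sqrt n(\log n)^{O(1)}$. Here partitions are stored by their non-zero multiplicities, and the precomputed tables allow random access.
\end{enumerate}
\end{theorem}

Section~\ref{sec:coins} finds the coin tosses inside a Burnside step. Section~\ref{sec:construction} builds a jump that spreads their randomness over the whole partition, and Section~\ref{sec:complexity} bounds its cost. Section~\ref{sec:two} gives a lower bound valid for all jumps.

Throughout, $y$ is a sufficiently large fixed integer, and $n$ is sufficiently large in terms of $y$.

\subsection{Coins}\label{sec:coins}

On $\mathcal P_2$ the Burnside process is a fair coin toss, because $S_2$ is abelian. Approximate copies of this tiny chain sit inside large partitions.

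\begin{example}\label{ex:coin}
Let $k$ be odd and put $w=\phi(k)/k$, where $\phi$ is Euler's function. A single part of size $2k$ is left alone with probability $w/2$, and becomes two parts of size $k$ with probability $w/2$. If $a_k=2$, these two parts merge into one part of size $2k$ with probability $w/2$, and are left alone with probability $w^2/2$. When $w$ is close to one, both cases are close to a fair toss between $(k,k)$ and $(2k)$.
\end{example}

Using prime $k$ would give only order $\sqrt n/\log n$ such coins. To get order $\sqrt n$ of them, we put
\[
K=\{k\in\Z:\ \sqrt n<k\le2\sqrt n,\ \phi(k)/k>1-1/y\},\qquad B_k=\{k,2k,\dots,yk\}.
\]
Every prime factor of an element of $K$ exceeds $y$. Hence the \emph{blocks} $B_k$, $k\in K$, are disjoint.

\begin{definition}
A partition $a$ has a \emph{coin} at $k\in K$ if $\sum_{l\in B_k}la_l=2k$. The coin shows $0$ if the parts with sizes in $B_k$ are $(k,k)$, and shows $1$ if they are $(2k)$. Let $C(a)\subseteq K$ be the set of coins. The \emph{cube} of $a$ is the set of $2^{|C(a)|}$ partitions obtained by turning over some of its coins. A \emph{face of codimension $i$} is the subset of a cube on which $i$ specified coins have specified values.
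\end{definition}

The cubes split $\Pn$ into disjoint sets. Let $m$ be the largest odd integer not exceeding $|K|/1600$, and put
\[
r=\lfloor y^{-1/3}\sqrt n\rfloor,\qquad D=\sum_{i=0}^r\binom{\lceil\sqrt n\rceil}{i}.
\]
The next lemma, proved in Appendix~\ref{app:many}, says that almost every partition has many coins.

\begin{lemma}\label{lem:many}
The following hold.
\begin{enumerate}
\item $m\ge c_1\sqrt n/\log y$ for an absolute constant $c_1>0$, and $D\le2^{m/10}$.
\item $\mu\{a:|C(a)|<m\}\le2^{-2m}$.
\item $\mu\{a:C(a)=S\}\le2^{-2m}$ for every $S\subseteq K$.
\end{enumerate}
\end{lemma}

Pieces can enter and leave the blocks, so a step can create and destroy coins. However, the number of coins decays only like $1/\log y$ as $y$ grows, while the interference decays like a power of $y$. Lemma~\ref{lem:toss} makes this precise, with no assumption on the current state.

\begin{lemma}\label{lem:toss}
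For every $a\in\Pn$, a sample $b$ from $P(a,\cdot)$ can be constructed together with a $\sigma$-field $\mathcal F$ and an event $\mathcal G\in\mathcal F$ of probability at least $1-2^{-r/10}$, so that on $\mathcal G$:
\begin{enumerate}
\item the sets $C(a)$ and $C(b)$ differ in at most $r$ elements;
\item given $\mathcal F$, the partition $b$ is uniform on a face of codimension at most $r$ of some cube.
\end{enumerate}
\end{lemma}

Lemma~\ref{lem:toss} is proved in Appendix~\ref{app:toss}. It has a convenient spectral form. A function on a cube has \emph{degree at most $r$} if it is a linear combination of the characters $\chi_S(u)=(-1)^{\sum_{i\in S}u_i}$ with $|S|\le r$, where $u_i$ is the value of coin $i$. Let $\Lambda$ be the orthogonal projection onto the functions that have degree at most $r$ on every cube.

\begin{corollary}\label{cor:degree}
$\|P-P\Lambda\|=\|P-\Lambda P\|\le2^{-r/20}$.
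\end{corollary}

\begin{proof}
Suppose $\Lambda f=0$. A character with $|S|>r$ has mean zero on every face of codimension at most $r$, and hence so does $f$. By Lemma~\ref{lem:toss}, $Pf(a)=\E[f(b)1_{\mathcal G^c}]$. The Cauchy--Schwarz inequality gives $(Pf(a))^2\le2^{-r/10}P(f^2)(a)$. Averaging over $a$ bounds $\|P-P\Lambda\|$. The other operator is its adjoint.
\end{proof}

\subsection{Construction of the jump}\label{sec:construction}

The jump reads $m$ coins and uses them as directions for a long walk on an expander graph, whose vertices encode the rest of the partition. Using a freshly randomized label to choose an edge is the idea behind the zig-zag product of \citet{RVW}. Two difficulties arise here. A step may fail to toss up to $r$ of the coins, and some partitions have few coins or none. We handle the first with character sums, which \citet{He} also used to analyze jumps. We handle the second by exchanging the exceptional partitions with a thin set of good ones.

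Suppose $a$ has at least $m$ coins. Let $u\in\{0,1\}^m$ list the values of the first $m$ coins, in increasing order of $k$. The \emph{base} of $a$ is the partition obtained by setting these $m$ coins to $0$. Let $V$ be the number of bases, number them from $0$ to $V-1$, and put $s=\lfloor\sqrt V\rfloor$. Let $G$ be the set of partitions with at least $m$ coins whose base has number less than $s^2$. Writing that number as two digits modulo $s$, and choosing a basis of $\F_{2^m}$ over $\F_2$, we identify
\[
G=\F_{2^m}\times\Z_s^2.
\]

Let $R=\Pn\setminus G$, and number its elements from $0$ to $|R|-1$. By Lemma~\ref{lem:many}, and since $m\le\lceil\sqrt n\rceil/1600$, we have $V\ge2^{-m-1}|\Pn|\ge2^{4m+2}$. As $V-s^2\le2\sqrt V$,
\begin{equation}\label{eq:R}
\mu(R)\le2^{-2m}+2/\sqrt V\le2^{1-2m}.
\end{equation}
In particular $|R|\le2^{2-2m}|G|\le s^2$. The choice of numberings matters only for the running time.

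We use two published results. Consider the following eight bijections of $\Z_s^2$: the four maps sending $(v_1,v_2)$ to
\[
(v_1+2v_2,v_2),\quad(v_1+2v_2+1,v_2),\quad(v_1,v_2+2v_1),\quad(v_1,v_2+2v_1+1),
\]
and their inverses. Let $M$ be the transition matrix that applies one of them at random.

\begin{theorem}[\citealp{GG,JM}; Theorem~8.2 in \citealp{HLW}]\label{thm:GG}
For every $s$, the matrix $M$ has norm at most $\rho=5\sqrt2/8<1$ on the functions of mean zero on $\Z_s^2$.
\end{theorem}

\begin{theorem}[Weil's bound; Theorem~5.38 in \citealp{LN}]\label{thm:Weil}
If $q$ is a polynomial of odd degree over $\F_{2^m}$ and $\mathrm{Tr}$ is the trace to $\F_2$, then
\[
\Bigl|\sum_{u\in\F_{2^m}}(-1)^{\mathrm{Tr}\,q(u)}\Bigr|\le(\deg q-1)2^{m/2}.
\]
\end{theorem}

Put $h=\lfloor m/30\rfloor$. Read a string $z\in\{0,1\}^{3h}$ as a list of $h$ of the eight bijections, and let $\gamma_z$ be their composition. For $u\in\F_{2^m}$, let $z(u)$ be the first $3h$ bits of $u^5$. Define
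\begin{equation}\label{eq:Phi0}
\Phi_0(u,v)=\bigl(u^3,\gamma_{z(u)}(v)\bigr),\qquad (u,v)\in G.
\end{equation}
Since $m$ is odd, cubing permutes $\F_{2^m}$, and so $\Phi_0$ permutes $G$. Algorithm~\ref{alg:jump} applies an involution of $\Pn$ and then applies $\Phi_0$, extended by the identity on $R$. It therefore defines a jump.

\begin{algorithm}[ht]
\caption{The jump $\Phi$}\label{alg:jump}
\begin{algorithmic}[1]
\Require $a\in\Pn$
\Ensure $\Phi(a)$
\If{$a$ is element number $i$ of $R$}
  \State $a\gets$ base number $i$
\ElsIf{$a$ is base number $i$ and $i<|R|$}
  \State $a\gets$ element number $i$ of $R$
\EndIf
\If{$a=(u,v)\in G$}
  \State $a\gets(u^3,\gamma_{z(u)}(v))$
\EndIf
\State \Return $a$
\end{algorithmic}
\end{algorithm}

The exponents in \eqref{eq:Phi0} are chosen so that, to functions of low degree, the old coins $u$, the new coins $u^3$ and the directions $z(u)$ look independent. This gives the following lemma, proved in Appendix~\ref{app:low}.

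\begin{lemma}\label{lem:low}
There is an absolute constant $c_2>0$ such that $\|\Lambda(\Phi-E)\Lambda\|\le e^{-c_2m}$.
\end{lemma}

We can now prove the first two parts of Theorem~\ref{thm:main}. As in \citet{CD}, the operator to study is $P\Phi P$. We have $Q_\Phi^2-E=\Phi P(\Phi-E)P$ and $\|\Phi-E\|\le1$. By Corollary~\ref{cor:degree} and Lemma~\ref{lem:low},
\[
\|Q_\Phi^2-E\|\le\|P\Lambda(\Phi-E)\Lambda P\|+2\cdot2^{-r/20}\le e^{-c_2m}+2\cdot2^{-r/20}.
\]
Since $y$ is fixed, both $m$ and $r$ have order $\sqrt n$. This proves the first part. Each entry of a matrix is bounded in absolute value by its operator norm, so for $t\ge t_0$,
\[
\bigl|\,|\Pn|\,Q_\Phi^t(a,b)-1\bigr|\le|\Pn|\,\|Q_\Phi^2-E\|^{\lfloor t/2\rfloor}\le e^{3\sqrt n-4\sqrt n}.
\]
This proves the second part.

\subsection{Computational complexity of the jump}\label{sec:complexity}

A partition has at most $\sqrt{2n}$ distinct part sizes, so its coins can be read and changed in time $\sqrt n(\log n)^{O(1)}$. The numberings are supplied by the next lemma, which is proved in Appendix~\ref{app:rank}.

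\begin{lemma}\label{lem:rank}
The bases and the elements of $R$ can be numbered so that, after a deterministic polynomial time precomputation, one can pass between a partition and its number in time $\sqrt n(\log n)^{O(1)}$.
\end{lemma}

The precomputation also finds an irreducible polynomial of degree $m$ over $\F_2$, which takes deterministic polynomial time \citep{Shoup}. Multiplication and division with remainder, of integers and of binary polynomials, take linear time up to logarithmic factors \citep{vzGG}. This covers $u^3$ and $u^5$.

Finally, $\gamma_z$ is a composition of $h$ affine maps, each represented by a $3\times3$ integer matrix with bounded entries. Multiply these matrices along a balanced binary tree. Each of the $O(\log n)$ levels involves $O(h)$ bits in total. Then apply the product to $v$ and reduce modulo $s$, which has $O(\sqrt n)$ bits. This completes the proof of Theorem~\ref{thm:main}.

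\subsection{No jump mixes in two steps}\label{sec:two}

A Burnside step forgets the values of the coins but remembers where they are. This limits every jump.

\begin{proposition}\label{prop:two}
There is an absolute constant $c_3>0$ such that for all large $n$ and every jump $\Phi$ on $\Pn$,
\[
\max_a d_\Phi(a,2)\ge1-e^{-c_3\sqrt n}.
\]
\end{proposition}

\begin{proof}
Start at the partition that $\Phi$ sends to the partition with one part. The first Burnside step has one outcome for each divisor of $n$, so the second begins at one of at most $n$ partitions. By Lemma~\ref{lem:toss}, with probability at least $1-2^{-r/10}$ the final set of coins belongs to a fixed list of at most $nD$ sets. By Lemma~\ref{lem:many}, this event has $\mu$-probability at most $nD2^{-2m}\le2^{-m}$.
\end{proof}

Since $2d_\Phi(a,2)\le|\Pn|^{1/2}\|Q_\Phi^2-E\|$, every jump has $\|Q_\Phi^2-E\|\ge e^{-3\sqrt n/2}$ for large $n$. So the exponent in the first part of Theorem~\ref{thm:main} is also optimal up to a constant factor.

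\section{Conclusion}

The choice of jump changes the order of the mixing time. From the worst start, jumps that lift to permutations need at least order $n$ steps, transposition needs at least order $\log n$, and the best jump needs a bounded number. In chi-square distance, our jump improves on transposition by a factor of at least order $\sqrt n/\log n$.

Two limitations should be kept in mind. The constant $t_0$ is very large, and we have not tried to optimize it. Also, tables like those in Lemma~\ref{lem:rank} could be used to sample a partition directly, and \citet{AD} already give a fast exact sampler. What Theorem~\ref{thm:main} shows is that the randomness in boundedly many Burnside steps is enough, and that one fixed, efficiently computable bijection can extract it from every start.

Any jump with this property must differ from transposition in one respect. Suppose that $\Delta(\Phi(a))\le L\Delta(a)$ for all $a$. After $t$ steps from $1^n$, the expected value of $\Delta$ is at most $(L(1+\log n))^t$. By Lemma~\ref{lem:many}, almost every partition has $\Delta\ge m$. So mixing in a fixed number $t$ of steps requires $L\ge n^{1/(2t)-o(1)}$. The jump has to turn some partitions with short descriptions into partitions with much longer ones.

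Several questions are left open here. We have not proved an upper bound matching Theorem~\ref{thm:reflected}. We do not know whether three steps suffice for the best jump. It would also be good to have a jump that mixes in a bounded number of steps and runs in time $\sqrt n(\log n)^{O(1)}$ with no precomputation.

\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:lift}}\label{app:lift}

A jump that lifts preserves the sizes of conjugacy classes. It therefore preserves the centralizer order $z_a=\prod_l l^{a_l}a_l!$. Let $p$ be the largest prime not exceeding $n$, so that $n-p=o(n)$, and let $A$ be the set of partitions with a part of size $p$.

For $a\in A$ and large $n$, we have $p\mid z_a$ and $z_a\le p\,(n-p)!<p!$. Suppose $z_b=z_a$. Then every $b_l$ is less than $p$, so $p$ divides the size of some part of $b$. As $2p>n$, this means $b\in A$. Thus $\Phi$ preserves $A$.

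A Burnside step keeps the part of size $p$ with probability $1-1/p$. Hence, for $a\in A$,
\[
d_\Phi(a,t)\ge(1-1/p)^t-|\mathcal P_{n-p}|/|\Pn|.
\]
At $t=\lfloor xn\rfloor$ the right side tends to $e^{-x}$.\qed

\subsection{Proof of Lemma~\ref{lem:growth}}\label{app:growth}

By the Chinese remainder theorem $\psi$ is multiplicative. For a prime $p$,
\begin{equation}\label{eq:psi}
\psi(p^v)=\sum_{i<v}(1-p^{-1})p^{-i/2}+p^{-v/2}=1+p^{-1/2}(1-p^{-v/2}).
\end{equation}
This increases with $v$ and satisfies $\psi(p^{v+v'})\le\psi(p^v)\psi(p^{v'})$. So $\psi(l')\le\psi(j)\psi(l)$ whenever $l'\mid jl$.

Write $\psi(l)^2=\sum_{d\mid l}g(d)$. By \eqref{eq:psi}, $g$ is multiplicative and non-negative, and $\sum_{v\ge1}g(p^v)=2p^{-1/2}+p^{-1}$. For every integer $N\ge1$,
\begin{align}
\frac1N\sum_{l\le N}\psi(l)^2\le\sum_{d\ge1}\frac{g(d)}d
&\le\prod_p(1+2p^{-3/2}+p^{-2})\nonumber\\
&\le\prod_p(1+p^{-3/2})^2\,\frac{1-p^{-3}}{1-p^{-2}}
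=\frac{\zeta(3/2)^2\zeta(2)}{\zeta(3)^3}<\frac{13}2.\label{eq:meansquare}
\end{align}
The value of the last ratio is $6.46\ldots$.

A piece contributes $d\sqrt{jl/d}=\sqrt{djl}$ to $W(b)$. For $j\le a_l$, the expected number of pieces with source $l$ and length $j$ is $1/j$. This gives the first claim:
\[
\E W(b)=\sum_l\psi(l)\sqrt l\sum_{j\le a_l}j^{-1/2}\le2F(a).
\]

For the second, let $\lambda_1\ge\dots\ge\lambda_N>0$ be the parts of $b$, and put $\lambda_{N+1}=0$. Then $b^\top$ has $\lambda_l-\lambda_{l+1}$ parts of size $l$. By the Cauchy--Schwarz inequality,
\[
F(b^\top)^2\le\Bigl(\sum_{l\le N}\psi(l)^2\sqrt{\lambda_l}\Bigr)
\Bigl(\sum_{l\le N}\frac{l(\lambda_l-\lambda_{l+1})}{\sqrt{\lambda_l}}\Bigr).
\]
Since $\sqrt{\lambda_l}$ is non-increasing, summation by parts and \eqref{eq:meansquare} bound the first factor by $\frac{13}2W(b)$. The second factor is at most $2\sum_l l(\sqrt{\lambda_l}-\sqrt{\lambda_{l+1}})=2W(b)$.

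For the third, subadditivity of the square root shows that $F(b)$ is at most the sum over all pieces of $\psi(l')\sqrt{jl}$. By \eqref{eq:meansquare}, $\sum_{j\le N}\psi(j)\le\sqrt{13/2}\,N$ for every $N$. Summing by parts again,
\[
\E F(b)\le\sum_l\psi(l)\sqrt l\sum_{j\le a_l}\frac{\psi(j)}{\sqrt j}\le2\sqrt{13/2}\,F(a),
\]
as required.\qed

\subsection{Proof of Theorem~\ref{thm:reflected}}\label{app:reflected}

Let $X_t$ be the state after $t$ steps. Let $Y_t\in\{X_t,X_t^\top\}$ be the input to the next Burnside step. By \eqref{eq:psi}, $\psi(l)$ is at most the number of divisors of $l$, so $\max_{l\le n}\psi(l)=n^{o(1)}$. Since $\Delta(Y_0)=\Delta(X_0)\le n^\alpha$, the Cauchy--Schwarz inequality gives $F(Y_0)\le n^{(1+\alpha)/2+o(1)}$.

By Lemma~\ref{lem:growth}, $\E F(Y_{t+1})\le\kappa\,\E F(Y_t)$ for a constant $\kappa$. For the reflected process we may take $\kappa=2\sqrt{13}<e^2$. For a general rule we use $F(Y_{t+1})\le F(X_{t+1})+F(X_{t+1}^\top)$ and take $\kappa=2\sqrt{13}+\sqrt{26}<e^{11/4}$. In both cases the assumption on $\beta$ says that $\beta\log\kappa<(1-2\alpha)/4$. So there is an $\varepsilon>0$ such that for large $n$ and $1\le t\le\beta\log n$,
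\[
\E W(X_t)\le2\kappa^{t-1}n^{(1+\alpha)/2+o(1)}\le n^{3/4-\varepsilon}.
\]

Under $\mu$, the largest part divided by $\sqrt n\log n$ converges in probability to $\sqrt6/(2\pi)<1$ \citep{EL}. Also, $W$ is at least $n$ divided by the square root of the largest part. So the event $\{W\ge n^{3/4}/\sqrt{\log n}\}$ has $\mu$-probability tending to one. By Markov's inequality, its probability under the law of $X_t$ tends to zero. This proves the first two parts, the case $t=0$ being trivial.

The transpose of $1^n$ has one part, and this part becomes $1^n$ when $U=n$. Thus $Q_\Pi(1^n,1^n)=1/n$, and
\[
\chi^2_\Pi(1^n,t)\ge|\Pn|\,n^{-2t}-1.
\]
The third part follows from $\log|\Pn|\sim2\pi\sqrt{n/6}$.\qed

\subsection{Proof of Proposition~\ref{prop:tables}}\label{app:tables}

A Burnside step changes the table by $\delta=\sum_l l(X^{(l)}-A^{(l)})$. Let $N_l$ be the sum of the entries of $A^{(l)}$. The $l$th term vanishes if $N_l\le1$, because the margins then determine the table. Otherwise its $\ell^1$ norm is at most $2lN_l$.

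The entries of $A^{(l)}$ are independent. Each has mean at most $1/l$ and second factorial moment at most $1/l^2$. Hence $\E N_l(N_l-1)\le(IJ/l)^2$, and from every table
\[
\E\|\delta\|_1^{1/2}\le\sum_l\sqrt{2l}\;\E N_l(N_l-1)\le\sqrt2\,\zeta(3/2)(IJ)^2=:C_1.
\]
With probability at least $3/4$, the first $t$ changes satisfy $\sum_{i\le t}\|\delta_i\|_1^{1/2}\le4C_1t$. The number of such sequences is at most
\[
e^{4C_1t}\Bigl(\sum_{\delta\in\Z^{I\times J}}e^{-\|\delta\|_1^{1/2}}\Bigr)^t=e^{Ct}.
\]
Given the start and the jump, the sequence determines the final table. So some set of at most $e^{Ct}$ tables has probability at least $3/4$.\qed

\subsection{Proof of Lemma~\ref{lem:many}}\label{app:many}

For fixed $y$, the number of integers in $(\sqrt n,2\sqrt n]$ with no prime factor up to $y^2$ is asymptotic to $\sqrt n\prod_{p\le y^2}(1-1/p)$. By Mertens' theorem the product has order $1/\log y$. Since $\phi(k)/k\ge1-\sum_{p\mid k}1/p$, such an integer $k$ belongs to $K$ unless $\sum_{p\mid k,\,p>y^2}1/p\ge1/y$. But
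\[
\sum_{k\le2\sqrt n}\ \sum_{p\mid k,\,p>y^2}\frac1p\le2\sqrt n\sum_{p>y^2}\frac1{p^2}\le\frac{2\sqrt n}{y^2},
\]
so there are at most $2\sqrt n/y$ exceptions. For large $y$ this gives the lower bound on $m$. Moreover
\[
\log D\le r\log(e\lceil\sqrt n\rceil/r)=O(y^{-1/3}\log y)\sqrt n,
\]
and so $D\le2^{m/10}$ for large $y$.

For the other claims we use the conditioning device of \citet{Fristedt}. Put $x=e^{-\pi/\sqrt{6n}}$, and let $\xi_1,\xi_2,\dots$ be independent with $\Prob(\xi_l=i)=(1-x^l)x^{li}$. Given $\sum_l l\xi_l=n$, the sequence $\xi$ has law $\mu$. The conditioning event has probability of order $n^{-3/4}$, which is at least $1/n$ for large $n$.

Before conditioning, the events that $\xi$ has a coin at $k$ are independent, with probabilities
\[
\theta_k=2x^{2k}\prod_{j=1}^y(1-x^{jk}).
\]
For $k\in K$ we have $0.07<x^k<0.28$, so the product is at least $1-\sum_{j\ge1}0.28^j>0.6$. Hence $1/200\le\theta_k\le1/2$. Since $|K|\ge1600m$,
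\begin{align*}
\Prob(|C(\xi)|<m)&\le2^m\,\E2^{-|C(\xi)|}\le2^me^{-|K|/400}\le2^{-3m},\\
\Prob(C(\xi)=S)&\le(1-1/200)^{|K|}\le2^{-3m}.
\end{align*}
Conditioning multiplies these bounds by at most $n\le2^m$.\qed

\subsection{Proof of Lemma~\ref{lem:toss}}\label{app:toss}

Run one step from $a$. By Example~\ref{ex:coin}, the parts making up a coin $k\in C(a)$ produce each of the outputs $(k,k)$ and $(2k)$ with probability at least $(1-2/y)/2$. When one of these two outputs occurs, use independent auxiliary randomness to decide whether to call the coin \emph{fresh}. Do this so that, for each of the two outputs, the probability of obtaining it and being fresh is exactly $(1-2/y)/2$. Call all other coins of $a$ \emph{stale}. The coins are then stale independently, each with probability $2/y$.

Let $\mathcal F_0$ be generated by the set of fresh coins and by all pieces that do not come from fresh coins, together with their values of $U$. Given $\mathcal F_0$, the outputs of the fresh coins are independent fair tosses.

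Say that a piece \emph{crosses} $B_k$ if exactly one of its source and its target lies in $B_k$. Say that $k\in K$ is \emph{disturbed} if it is a stale coin or some piece crosses $B_k$. A piece from a fresh coin crosses no block, so the set of disturbed indices is $\mathcal F_0$-measurable. Let $\mathcal F$ be generated by $\mathcal F_0$ and the outputs of the disturbed fresh coins. Let $\mathcal G$ be the event that at most $r$ indices are disturbed.

If $k$ is undisturbed, the pieces with source in $B_k$ are exactly the pieces with target in $B_k$. So $k\in C(a)$ if and only if $k\in C(b)$. In that case the coin is fresh, and its value in $b$ is the result of its toss. Given $\mathcal F$, these tosses are independent and fair, and everything else about $b$ is determined. Thus both conclusions of the lemma hold on $\mathcal G$.

It remains to bound the number of disturbed indices. We claim that a piece that crosses a block has at least one of these properties:
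\begin{enumerate}
\item[(a)] its weight $jl$ exceeds $y\sqrt n$;
\item[(b)] its length $j$ exceeds $y$;
\item[(c)] its source lies in a block $B_k$, and $\gcd(U,k)>1$.
\end{enumerate}
Suppose that none holds, and let $k\in K$. Then $l$ and $l'$ are at most $jl\le y\sqrt n<yk$, so each lies in $B_k$ exactly when it is divisible by $k$. Recall that $jl=dl'$. If $k\mid l$, then $\gcd(d,k)=1$ because (c) fails, and so $k\mid l'$. If $k\mid l'$, then $k\mid l$, because $j\le y$ is coprime to $k$. This proves the claim.

Since the weights add up to $n$, at most $\sqrt n/y$ pieces have property (a).

Put $L=\lceil\sqrt{n/y}\rceil$. At most $n/(yL)\le L$ pieces have property (b) and source greater than $L$. Let $N_1$ be the total number of pieces with source at most $L$. By the inequality of arithmetic and geometric means and the bound $L!\ge(L/e)^L$,
\[
\E2^{N_1}=\prod_{l\le L}(1+a_l)=\frac1{L!}\prod_{l\le L}(l+la_l)
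\le\frac{(L+n/L)^L}{L!}\le\bigl(e(1+y)\bigr)^L.
\]

Let $N_2$ be the number of pieces with property (c). At most $\sqrt n$ pieces have their source in a block. Given the pieces, each of these has property (c) independently, with probability $1-\phi(k)/k<1/y$. So $\E2^{N_2}\le e^{\sqrt n/y}$. Likewise, the number $N_3$ of stale coins satisfies $\E2^{N_3}\le e^{2\sqrt n/y}$.

A piece crosses at most two blocks, so the number of disturbed indices is at most
\[
2\bigl(\sqrt n/y+L+N_1+N_2\bigr)+N_3.
\]
For large $y$ this is at most $r$ whenever $N_1$, $N_2$ and $N_3$ are all at most $r/8$. Since $r\sim y^{-1/3}\sqrt n$, Markov's inequality gives
\[
\Prob(\mathcal G^c)\le3\cdot2^{-r/8}\exp\bigl(O(y^{-1/2}\log y)\sqrt n\bigr)\le2^{-r/10}
\]
for large $y$ and $n$. None of these estimates depends on $a$.\qed

\subsection{Proof of Lemma~\ref{lem:low}}\label{app:low}

Let $f$ and $g$ lie in the range of $\Lambda$ and have norm at most one. We must compare $\langle f,g\circ\Phi\rangle$ with $\langle f,1\rangle\langle g,1\rangle$.

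For fixed $v$, the partitions $(u,v)\in G$ form a face of a cube. So on $G$ we can write
\[
f(u,v)=\sum_{S}f_S(v)\chi_S(u),\qquad g(u,v)=\sum_{S}g_S(v)\chi_S(u),
\]
where $S$ runs over the subsets of $\{1,\dots,m\}$ of size at most $r$. There are at most $D$ of these. Let $\|\cdot\|_*$ be the $L^2$ norm for the uniform distribution on $\Z_s^2$. Parseval's identity gives
\begin{equation}\label{eq:parseval}
\mu(G)\sum_S\|f_S\|_*^2\le1,\qquad\text{and hence}\qquad\sum_S\|f_S\|_*\le\sqrt{D/\mu(G)}.
\end{equation}
The same holds for $g$.

\emph{Step 1: the exceptional partitions.} Let $H=\{0\}\times\Z_s^2\subseteq G$. By \eqref{eq:parseval},
\[
\|f1_H\|^2=\mu(G)2^{-m}\Bigl\|\sum_Sf_S\Bigr\|_*^2\le D2^{-m},
\]
and likewise for $g$. The jump $\Phi$ agrees with $\Phi_0$ on $G\setminus H$, and it maps $R$ injectively into $H$. Therefore
\begin{equation}\label{eq:step1}
\bigl|\langle f,g\circ\Phi\rangle-\langle f1_G,g\circ\Phi_0\rangle\bigr|
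\le2\|f1_H\|+\|g1_H\|\le3\sqrt{D2^{-m}}.
\end{equation}

\emph{Step 2: decoupling the coins.} Let $u$, $v$ and $z$ be independent and uniform on $\F_{2^m}$, $\Z_s^2$ and $\{0,1\}^{3h}$. The indicator that $z(u)=z$ equals $8^{-h}\sum_{S\subseteq\{1,\dots,3h\}}\chi_S(z)\chi_S(u^5)$. Substituting this and the expansions of $f$ and $g$ gives
\begin{equation}\label{eq:expand}
\langle f1_G,g\circ\Phi_0\rangle=\mu(G)\sum_{S_1,S_3,S_5}
\E\bigl[\chi_{S_1}(u)\chi_{S_3}(u^3)\chi_{S_5}(u^5)\bigr]\;
\E\bigl[\chi_{S_5}(z)f_{S_1}(v)g_{S_3}(\gamma_z(v))\bigr].
\end{equation}
Here $S_1$ and $S_3$ have size at most $r$, and $S_5\subseteq\{1,\dots,3h\}$.

Each character $\chi_S$ has the form $u\mapsto(-1)^{\mathrm{Tr}(\alpha u)}$, where $\alpha=0$ only for $S=\emptyset$. So unless all three sets are empty, the first expectation is the average of $(-1)^{\mathrm{Tr}\,q(u)}$ for a non-zero polynomial $q(u)=\alpha_1u+\alpha_3u^3+\alpha_5u^5$. By Theorem~\ref{thm:Weil}, it is at most $4\cdot2^{-m/2}$ in absolute value. The second expectation is at most $\|f_{S_1}\|_*\|g_{S_3}\|_*$ in absolute value, because each $\gamma_z$ is a bijection. By \eqref{eq:parseval}, these terms together contribute at most
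\begin{equation}\label{eq:step2}
4\cdot2^{-m/2}\,8^hD.
\end{equation}

\emph{Step 3: the expander.} The remaining term of \eqref{eq:expand} is $\mu(G)\,\E[f_\emptyset(v)(M^hg_\emptyset)(v)]$. By Theorem~\ref{thm:GG} and \eqref{eq:parseval}, it lies within $\rho^h$ of
\[
\mu(G)\,\E[f_\emptyset(v)]\,\E[g_\emptyset(v)]=\langle f,\eta\rangle\langle g,\eta\rangle,
\qquad\text{where }\eta=1_G/\sqrt{\mu(G)}.
\]
Now $\|\eta\|=1$ and $\|\eta-1\|^2=2-2\sqrt{\mu(G)}\le2\mu(R)$. So this product lies within $2\sqrt{2\mu(R)}$ of $\langle f,1\rangle\langle g,1\rangle$.

Combine these bounds with \eqref{eq:R}, \eqref{eq:step1} and \eqref{eq:step2}. Since $D\le2^{m/10}$ and $8^h\le2^{m/10}$,
\[
\|\Lambda(\Phi-E)\Lambda\|\le3\cdot2^{-9m/20}+4\cdot2^{-3m/10}+\rho^{\lfloor m/30\rfloor}+4\cdot2^{-m}.
\]
This is at most $e^{-c_2m}$ for large $n$.\qed

\section{Algorithm for numbering partitions}\label{app:rank}

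This appendix proves Lemma~\ref{lem:rank}. We represent objects by paths in a graph, as in \citet{Wilf}, and use the standard divide and conquer method to number the paths.

Let $A$ be either the set of bases or the set of partitions with fewer than $m$ coins. Order the part sizes by listing the blocks $B_k$ one after another, in increasing order of $k$, followed by the remaining sizes. A partition then becomes a word of $n$ multiplicities. Membership in $A$ can be decided by reading this word once while remembering four things: the total weight so far, the weight in the current block $B_k$, whether a part of size $2k$ has been seen in that block, and the number of coins so far.

Thus $A$ corresponds to the paths from a source to a sink in a layered graph with $n$ layers of labeled edges and polynomially many vertices. Given a partition, sort its non-zero multiplicities and form running totals. The vertex of its path in any layer can then be found by binary search.

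Halve the range of layers repeatedly, giving a binary tree of intervals of depth $O(\log n)$. For each interval and each pair of vertices $x,x'$ at its ends, precompute the number $N(x,x')$ of paths between them. Order the vertices of the middle layer, and for each such vertex $w$ precompute
\[
O(x,x',w)=\sum_{w'<w}N(x,w')N(w',x').
\]
All of this takes polynomial time.

Suppose that a path from $x$ to $x'$ passes through $w$, and that its two halves have numbers $i_1$ and $i_2$. Give it the number
\[
O(x,x',w)+i_1N(w,x')+i_2.
\]
To invert this, find $w$ by binary search and recover $i_1$ and $i_2$ with one division. The recursion stops at single edges and at intervals that carry no weight. In both cases the end vertices determine the path.

At each level of the tree, at most $\sqrt{2n}$ intervals carry positive weight. The segments of the path in these intervals can be changed independently while their ends are held fixed. So the product of the corresponding counts $N(x,x')$ is at most $|A|\le e^{3\sqrt n}$, and the numbers of the segments at one level have $O(\sqrt n)$ bits in total. With fast integer arithmetic, both directions take time $\sqrt n(\log n)^{O(1)}$.

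This numbers the bases. To number $R$, first list the partitions with fewer than $m$ coins. Then list those whose base has number at least $s^2$, ordered by that number and then by $u$.\qed

\end{document}
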